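\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\gh}{\widehat{\bm{g}}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\D}{\bm{D}}
\newcommand{\T}{\bm{T}}
\newcommand{\kb}{\overline{\kappa}}
\newcommand{\kh}{\widehat{\kappa}}
\newcommand{\kd}{\kappa_{\textup{diag}}}
\newcommand{\kA}{\kappa_{\textup{Adam}}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Proof of the Preconditioning Effect of Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Das, Agarwal, Sanghavi and Dhillon proved that a momentum-free variant of Adam can beat gradient descent on ill-conditioned quadratics. We give a short proof of their main theorem, for the same algorithm and under the same hypotheses. It applies the textbook descent inequality twice: once to bound the gradients, and once to obtain the rate. The conclusion is also stronger. For a $d$-dimensional quadratic, $\cO(\kb\min(d,\kd)\log(1/\varepsilon))$ iterations suffice with constant probability, where $\kb$ and $\kd$ are the condition numbers of the Jacobi-preconditioned Hessian and of the Hessian's diagonal. This removes a $\log\log(1/\varepsilon)$ factor and closes the gap they left between diagonal and diagonally dominant Hessians. One induction recovers their bound for their own hyper-parameter schedule as well.
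\end{abstract}

\section{Introduction}
Adam \citep{adam} divides each coordinate of the gradient by a running estimate of its size, and so acts as a diagonal preconditioner. \citet{das} measured the benefit of this on quadratics
\begin{equation}\label{eq:f}
f(\x)=\tfrac12(\x-\x_*)^\top\Q(\x-\x_*),\qquad \x\in\mathbb{R}^d,
\end{equation}
with $\Q$ symmetric positive-definite. The iteration count of gradient descent is proportional to the condition number $\kappa$ of $\Q$. For a variant of Adam started at a random point, their main theorem replaces $\kappa$ by a dimension-dependent quantity that can be much smaller.

Their proof lets the correction term in Adam's denominator decay geometrically. The effective step-sizes then grow, and descent is guaranteed only for a finite time. They derive a doubly exponential decay in two stages, estimate separately how long descent lasts, and tune the step-size so that the target accuracy is reached in time. This raises a question:
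\begin{center}
``\textit{Does the preconditioning bound require following the evolution of Adam's denominator?}''
\end{center}
It does not. Our \textbf{main results and contributions} are as follows; see also Table~\ref{tab:sum}.

\medskip\noindent\textbf{1.} We prove the main theorem of \citet{das}, restated as Theorem~\ref{thm:das}, in Section~\ref{sec:proof}. The proof works for every second moment parameter $\beta_2$, with constant hyper-parameters that do not depend on the target accuracy (Theorem~\ref{thm:main}).

\medskip\noindent\textbf{2.} The same lines give a sharper bound (Remark~\ref{rmk:R}). For diagonally dominant $\Q$, the factor $\min(d\sqrt{d\kappa},\kappa)$ becomes $\min(d,\kappa)$, which answers a question of Das et al.

\medskip\noindent\textbf{3.} The simplification does not depend on changing the hyper-parameters. Theorem~\ref{thm:orig} treats the original decaying schedule with a single induction.

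\medskip\noindent\textbf{4.} Their two other complexity bounds for Adam, for diagonal $\Q$ and under a modified Polyak-\L ojasiewicz (PL) condition, follow in the same way (Proposition~\ref{prop:unif} and Theorem~\ref{thm:pl}).

\medskip\noindent\textbf{High-level overview of proof techniques:} The correction term alone bounds the step-sizes from above, so $f$ never increases. The gradients therefore stay bounded, and so does their moving average. This bounds the step-sizes from below, which gives a linear rate.

\begin{table}[!htb]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Hessian} & \textbf{\citet{das}} & \textbf{This paper}\\ \hline
Diagonal & $\min(d,\kappa)\,N\log N$ & $\min(d,\kappa)\,N$\\ \hline
Diagonally dominant & $\min(d\sqrt{d\kappa},\kappa)\,N\log N$ & $\min(d,\kappa)\,N$\\ \hline
General & $\kb\min(\kh d^{3/2},\kd)\,N\log N$ & $\kb\min(d,\kd)\,N$\\ \hline
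\end{tabular}
\caption{Order of the number of iterations that suffice for error $\varepsilon$ with constant probability. Here $N=\log(1/\varepsilon)$, and $\kb,\kh,\kd\ge1$ are defined in Section~\ref{sec:def}.}
\label{tab:sum}
\end{table}

\section{Related Work}
The algorithm, the initialization model and the theorem are due to \citet{das}. We also keep their rescaling by the diagonal of $\Q$, their comparison between the rescaled gradient and $f$, and the form of their parameter $\phi$. None of their results is assumed, and we know of no other proof of their theorem.

Our ingredients are standard. Lemma~\ref{lem:descent} is the argument of \citet{polyak} in a weighted norm; see also \citet{karimi}. Bounds on the effective step-sizes of adaptive methods are used by \citet{de}, \citet{tong} and \citet{barakat}, among others. \citet{li} bound the gradients along Adam's trajectory instead of assuming a bound. Closest in method are \citet{chakrabarti}, who establish descent, then a bounded denominator, then linear convergence under the PL condition, though without an explicit rate. Closest in setting are \citet{zhang}, who study block-diagonal quadratics with the preconditioner frozen at the initial gradient. More recently, \citet{vaswani} obtained rates for RMSProp and Adam under non-uniform smoothness. Our contribution is to show that the elementary step-size argument, run in the rescaling of Das et al., already yields their bound and improves it.

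\section{Preliminaries}
Let $\g_k=\nabla f(\x_k)$. Throughout, \emph{Adam} means the momentum-free update analyzed by \citet{das}:
\begin{equation}\label{eq:adam}
x_{k+1}^{(i)}=x_k^{(i)}-\frac{\alpha\, g_k^{(i)}}{\sqrt{v_k^{(i)}+\max\big((g_0^{(i)})^2,\phi^2\big)\delta_k^2}},
\qquad v_k^{(i)}=\sum_{l=0}^k\beta_2^{k-l}\big(g_l^{(i)}\big)^2 .
\end{equation}
Its hyper-parameters are $\alpha,\phi,\delta_k>0$ and $\beta_2\in(0,1)$. We call the second summand under the square root the \emph{correction term}.

\subsection{Notation}
A superscript $(i)$ selects a coordinate $i\in[d]=\{1,\dots,d\}$. We write $f_k=f(\x_k)$ and $\log_+=\max(\log,0)$. For matrices, $\preceq$ is the positive semi-definite order and $\|\cdot\|_\infty$ is the largest absolute row sum. Logarithmic factors inside $\cO(\cdot)$ are understood to be at least $1$.

\subsection{Important Definitions}\label{sec:def}
Let $\D=\mathrm{diag}(q_1,\dots,q_d)$ be the diagonal part of $\Q$. Put $\T=\D^{-1}\Q$ and $\gh_k=\D^{-1}\g_k=\T(\x_k-\x_*)$. The following quantities are those of \citet{das}.
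\begin{itemize}
\item $q_{\min}\le q_{\max}$ are the extreme values of the $q_i$, and $\kd=q_{\max}/q_{\min}\le\kappa$.
\item $\mu_1\le\mu_2$ are the extreme eigenvalues of $\D^{-1/2}\Q\D^{-1/2}$, and $\kb=\mu_2/\mu_1$. Thus $\mu_1\D\preceq\Q\preceq\mu_2\D$.
\item $\rho_1\le\rho_2$ are the extreme singular values of $\D^{-1}\Q^{1/2}$, and $\kh=\rho_2/\rho_1$.
\end{itemize}

\section{Main Results for Quadratic Functions}
In this section $f$ is the quadratic \eqref{eq:f}. We first recall the statement to be proved.

\begin{assumption}[\textbf{Random Initialization}]\label{as:init}
$\|\T\x_*\|_\infty\le B$, and the random point $\x_0$ satisfies $\|\T\x_0\|_\infty\le2B$. There are $\theta\in(0,1]$ and $\zeta\ge1$ such that, for all $t\in[0,1]$ with $\zeta t^\theta<d$,\footnote{We have added the restriction $\zeta t^\theta<d$, which only weakens the hypothesis. The condition $\zeta\ge1$ is misprinted as $\xi\ge1$ in the source.}
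\[
\mathbb{P}\Big(\min_{i\in[d]}|\widehat g_0^{(i)}|>\frac{2tB}{d}\Big)\ge\exp\Big(-\frac{\zeta t^\theta}{1-\zeta t^\theta/d}\Big).
\]
\end{assumption}

\begin{theorem}[\textbf{Adam: General $\Q$}; Theorem 3 of \citealp{das}]\label{thm:das}
Let Assumption~\ref{as:init} hold, let $p\in[1/e,1)$ and $\varepsilon>0$, and define
\[
\widetilde p=\Bigg(\frac{\log(1/p)}{\zeta\big(1+\frac{\log(1/p)}{d}\big)}\Bigg)^{1/\theta},
\qquad \kA=\kb\min\Big(\frac{\kh d^{3/2}}{\widetilde p},\kd\Big).
\]
For a suitable choice of $\alpha,\beta_2,\delta_k,\phi$, with probability at least $p$, Adam reaches $f(\x_{K^*})<\varepsilon^2/2$ at an iteration
\[
K^*=\cO\Bigg(\kA\log\Big(\frac{\sqrt dB}{\rho_1\varepsilon}\Big)\log\log\Big(\frac{\sqrt{2f_0}}{\varepsilon}\Big)\Bigg).
\]
\end{theorem}

Randomness serves only to ensure that, for some $\tau>0$,
\begin{equation}\label{eq:event}
\tau\le|\widehat g_0^{(i)}|\le3B\qquad\text{for all }i\in[d].
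\end{equation}
We deduce Theorem~\ref{thm:das} from the following deterministic statement, in which $G:=3\kh\sqrt d\,B$.

\begin{theorem}[\textbf{Adam: Contraction at Every Step}]\label{thm:main}
Take any $\beta_2\in(0,1)$ and $R\ge3B$, let $m=\max(\tau,R/\kd)$, and choose
\[
\phi=Rq_{\min},\qquad \delta_k=\delta:=\frac{G}{R\sqrt{1-\beta_2}},\qquad \alpha=\frac{m\delta}{\mu_2}.
\]
If $\x_0$ satisfies \eqref{eq:event}, then for every $k\ge0$,
\[
f_{k+1}\le\Big(1-\frac1{2\kappa_R}\Big)f_k,\qquad\text{where }\ \kappa_R:=\frac{\kb R}{m}=\kb\min\Big(\frac R\tau,\kd\Big).
\]
\end{theorem}

\begin{remark}[\textbf{Choice of $R$}]\label{rmk:R}
Under Assumption~\ref{as:init} we will take $\tau=2\widetilde pB/d$. For $R=G$, the formulas for $\phi$ and $\delta$ agree up to absolute constants with those of Das et al.\ for $\phi$ and $\delta_0$, and $\kappa_G\le\frac32\kA$. The choice $R=3B$ lowers $\phi$ and raises $\delta$ by the factor $\kh\sqrt d$, and gives the better value
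\[
\kappa_{3B}=\kb\min\Big(\frac{3d}{2\widetilde p},\kd\Big).
\]
\end{remark}

\begin{remark}[\textbf{Scope}]
Like the original analysis, ours relies on the presence of $g_0^{(i)}$ in the correction term, and its hyper-parameters depend on $\Q$. It makes no claim about Adam with a small correction term common to all coordinates.
\end{remark}

\subsection{Proof of Theorems~\ref{thm:das} and~\ref{thm:main}}\label{sec:proof}
Dividing the numerator and denominator in \eqref{eq:adam} by $q_i$ gives
\begin{equation}\label{eq:eta}
x_{k+1}^{(i)}=x_k^{(i)}-\eta_k^{(i)}\,\frac{g_k^{(i)}}{q_i},\qquad
\eta_k^{(i)}:=\frac{\alpha}{\sqrt{\widehat v_k^{(i)}+r_i^2\delta_k^2}},
\end{equation}
where $\widehat v_k^{(i)}=\sum_{l=0}^k\beta_2^{k-l}(\widehat g_l^{(i)})^2$ and $r_i=\max(|\widehat g_0^{(i)}|,\phi/q_i)$.

The vector $\gh_k$ is the image under $\D^{-1}\Q^{1/2}$ of $\Q^{1/2}(\x_k-\x_*)$, whose length is $\sqrt{2f_k}$. Hence $\rho_1\sqrt{2f_k}\le\|\gh_k\|_2\le\rho_2\sqrt{2f_k}$, and \eqref{eq:event} implies
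\begin{equation}\label{eq:grad}
0<\sqrt{2f_0}\le\frac{3\sqrt dB}{\rho_1}\qquad\text{and}\qquad\|\gh_k\|_2^2\le G^2\,\frac{f_k}{f_0}.
\end{equation}

\begin{lemma}[\textbf{Descent}]\label{lem:descent}
If $0\le\eta\le\eta_k^{(i)}\le1/\mu_2$ for all $i\in[d]$, then $f_{k+1}\le(1-\mu_1\eta)f_k$.
\end{lemma}
\begin{proof}
Expanding $f$ around $\x_k$ and using $\Q\preceq\mu_2\D$,
\[
f_{k+1}\le f_k-\sum_{i=1}^d\eta_k^{(i)}\Big(1-\frac{\mu_2\eta_k^{(i)}}2\Big)\frac{(g_k^{(i)})^2}{q_i}\le f_k-\frac\eta2\,\g_k^\top\D^{-1}\g_k .
\]
Since $\mu_1\D\preceq\Q$, we have $\g_k^\top\D^{-1}\g_k\ge\mu_1\g_k^\top\Q^{-1}\g_k=2\mu_1f_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:event} and the choice of $\phi$, we have $m\le r_i\le R$. So for all $k$ and $i$,
\[
\eta_k^{(i)}\le\frac{\alpha}{m\delta}=\frac1{\mu_2}.
\]
By Lemma~\ref{lem:descent} with $\eta=0$, the sequence $f_k$ is non-increasing. Then \eqref{eq:grad} gives $\|\gh_k\|_\infty\le G$ for all $k$, so $\widehat v_k^{(i)}\le G^2/(1-\beta_2)=R^2\delta^2$. Therefore
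\[
\eta_k^{(i)}\ge\frac{\alpha}{2R\delta}=\frac{m}{2R\mu_2}.
\]
Lemma~\ref{lem:descent} with this value of $\eta$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:das}]
Let $s=\log(1/p)\in(0,1]$. Then $\widetilde p\le1$, and $u:=\zeta\widetilde p^{\,\theta}=sd/(d+s)$ satisfies $u<d$ and $u/(1-u/d)=s$. By Assumption~\ref{as:init} with $t=\widetilde p$, condition \eqref{eq:event} holds for $\tau=2\widetilde pB/d$ with probability at least $e^{-s}=p$. On this event, apply Theorem~\ref{thm:main} with any $R\in[3B,G]$. Together with \eqref{eq:grad}, it gives $f_K\le e^{-K/(2\kappa_R)}f_0<\varepsilon^2/2$ whenever
\[
K>4\kappa_R\log\Big(\frac{3\sqrt dB}{\rho_1\varepsilon}\Big).
\]
Since $\kappa_R\le\kappa_G\le\frac32\kA$, this proves the theorem, without the $\log\log$ factor.
\end{proof}

The main proof is now complete. The rest of the paper gives complements.

\subsection{The Original Hyper-Parameters}
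The detailed version of Theorem~\ref{thm:das} in Appendix C of \citet{das} specifies a decaying schedule. The next result covers it. The formulas for $\beta_2$, $\delta_k$ and $\phi$ are exactly theirs, and $\alpha$ is theirs up to the constant that they leave unspecified.

\begin{theorem}[\textbf{Adam: Decaying Correction Term}]\label{thm:orig}
In the setting of Theorem~\ref{thm:das}, let
\[
m'=\max\Big(\frac{2\widetilde pB}{d},\frac{G}{3\kd}\Big),\qquad
\ell=1+\log_+\frac{3\sqrt dB}{\rho_1\varepsilon},\qquad
\ell_0=1+\log_+\frac{\sqrt{2f_0}}{\varepsilon}.
\]
For any $c\in(0,1]$, choose
\[
\alpha=c\sqrt{\frac{Gm'}{\mu_1\mu_2\ell}},\qquad
\beta_2=1-\frac{\alpha^2\mu_1^2}{8G^2},\qquad
\delta_k=\frac{\beta_2^{k/2}}{\sqrt{2(1-\beta_2)}},\qquad
\phi=\frac{Gq_{\min}}3 .
\]
With probability at least $p$, we have $f_K<\varepsilon^2/2$ for some $K\le1+48c^{-2}\kA\,\ell\log\ell_0$.
\end{theorem}
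The proof is in Appendix~\ref{app:orig}.

\subsection{Diagonal Dominance and Uniform Initialization}
The matrix $\Q$ is \emph{$\nu$-diagonally-dominant} if $\|\T-\bm{I}\|_\infty\le\nu<1$. After their Remark 5, Das et al.\ leave open whether such Hessians admit the same bound as diagonal ones. They do, and the increase of $\delta$ by $\kh\sqrt d$ in Remark~\ref{rmk:R} is not needed for this.

\begin{proposition}[\textbf{Diagonally Dominant $\Q$}]\label{prop:dd}
If $\Q$ is $\nu$-diagonally-dominant, then $\kb\le\frac{1+\nu}{1-\nu}$, and Theorem~\ref{thm:main} also holds with $G$ replaced by $3B\frac{1+\nu}{1-\nu}$.
\end{proposition}
So for fixed $\nu,p,\theta,\zeta$, the choice $R=3B$ gives $\kappa_R=\cO(\min(d,\kappa))$ with $\delta=\cO(1/\sqrt{1-\beta_2})$.

Appendix B of \citet{das} discusses the difficulty of handling a uniformly distributed $\x_0$ when $\Q$ is not nearly diagonal. A union bound handles this case.

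\begin{proposition}[\textbf{Uniform Initialization}]\label{prop:unif}
Let $\|\x_*\|_\infty\le b$, let $\x_0$ be uniform on $[-2b,2b]^d$, and let $p\in(0,1)$. With probability at least $p$, condition \eqref{eq:event} holds for $B=b\|\T\|_\infty$ and $\tau=2b(1-p)/d$. For these values,
\[
\kappa_{3B}=\kb\min\Big(\frac{3d\|\T\|_\infty}{2(1-p)},\kd\Big).
\]
If $\Q$ is diagonal, one may instead take $\tau=2bs/(d+s)$ with $s=\log(1/p)$, and then $\kappa_{3B}\le\frac32\min\big(\frac ds+1,\kappa\big)$.
\end{proposition}
With Theorem~\ref{thm:main}, the last statement gives Theorem 2 of \citet{das} without its $\log\log$ factor. Both propositions are proved in Appendix~\ref{app:props}.

\section{Beyond Quadratics: Per-Coordinate Smoothness and a Modified PL Condition}
Now let $f$ be any differentiable function with minimum value $f^*$. Write $\Delta_k=f(\x_k)-f^*$ and suppose that $\Delta_0>0$. Assumptions 2 and 3 of \citet{das} imply the following, with $\kappa_0$ equal to their $\kappa_{\max,0}$.

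\begin{assumption}\label{as:pl}
There are positive numbers $L_1,\dots,L_d,\tilde\mu,\kappa_0$ such that, for all $\x,\bm{y}$ and $i$,
\[
|\nabla f(\bm{y})^{(i)}-\nabla f(\x)^{(i)}|\le L_i|y^{(i)}-x^{(i)}|,\qquad
\sum_{j=1}^d\frac{(\nabla f(\x)^{(j)})^2}{\sqrt{2L_j}}\ge\sqrt{2\tilde\mu}\,(f(\x)-f^*),
\]
and $(g_0^{(i)})^2\ge2L_i\Delta_0/\kappa_0$.
\end{assumption}

\begin{theorem}[\textbf{Adam: Per-Coordinate Smooth and PL}]\label{thm:pl}
Under Assumption~\ref{as:pl}, let $L_{\min}$ and $L_{\max}$ be the extreme values of the $L_i$, and let $S=\min(\kappa_0,L_{\max}/L_{\min})$. For any $\beta_2\in(0,1)$, choose
\[
\phi=\sqrt{2L_{\min}\Delta_0},\qquad \delta_k=\delta:=\frac1{\sqrt{1-\beta_2}},\qquad \alpha=\delta\sqrt{\frac{2\Delta_0}{SL_{\max}}}.
\]
Then $\Delta_{k+1}\le\big(1-\sqrt{\tilde\mu/(2SL_{\max})}\big)\Delta_k$ for every $k\ge0$.
\end{theorem}
Hence $\Delta_K\le\varepsilon$ after $\cO\big(\sqrt{SL_{\max}/\tilde\mu}\,\log(\Delta_0/\varepsilon)\big)$ iterations. This is Theorem 8 of \citet{das}, again without the $\log\log$ factor. The proof is in Appendix~\ref{app:pl}.

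\appendix
\bigskip
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:orig}}\label{app:orig}
\begin{proof}
As shown in the proof of Theorem~\ref{thm:das}, condition \eqref{eq:event} holds for $\tau=2\widetilde pB/d$ with probability at least $p$. On this event $m'\le r_i\le G$, and $\ell_0\le\ell$ by \eqref{eq:grad}. The choice of hyper-parameters gives
\[
h:=1-\beta_2=\frac{c^2m'}{8\kb G\ell}\le\frac18,\qquad
\frac{\alpha}{\delta_k}=\frac{4hG}{\mu_1}\,\beta_2^{-k/2}.
\]
Let $K$ be the least integer with $\beta_2^{-K/2}>\ell_0$. Then $K\le1+(2/h)\log\ell_0$, which is within the stated bound because $\kb G/m'\le3\kA$. For $0\le k<K$ we have $\beta_2^{-k/2}\le\ell$, and so
\[
\eta_k^{(i)}\le\frac{\alpha}{m'\delta_k}\le\frac{4hG\ell}{m'\mu_1}=\frac{c^2}{2\mu_2}\le\frac1{\mu_2}.
\]

We show by induction that
\begin{equation}\label{eq:ind}
f_{k+1}\le\big(1-2h\beta_2^{-k/2}\big)f_k\qquad(0\le k<K).
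\end{equation}
Suppose this holds at all indices below $k$. Since $1-2h\le\beta_2^2$, we get $f_l\le\beta_2^{2l}f_0$ for $l\le k$. By \eqref{eq:grad},
\[
\widehat v_k^{(i)}\le G^2\sum_{l=0}^k\beta_2^{k+l}\le\frac{G^2\beta_2^k}{h}=2G^2\delta_k^2,
\qquad\text{so}\qquad
\eta_k^{(i)}\ge\frac{\alpha}{2G\delta_k}=\frac{2h\beta_2^{-k/2}}{\mu_1}.
\]
Lemma~\ref{lem:descent} now gives \eqref{eq:ind} at index $k$.

Finally, $h\le\frac18$ implies $(1+h)^2(1-h)\ge1$, that is, $h\ge\beta_2^{-1/2}-1$. Thus $h\sum_{k=0}^{K-1}\beta_2^{-k/2}\ge\beta_2^{-K/2}-1>\ell_0-1$. Iterating \eqref{eq:ind} and using $1-z\le e^{-z}$, we obtain $f_K<e^{-2(\ell_0-1)}f_0\le\varepsilon^2/2$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:dd} and~\ref{prop:unif}}\label{app:props}
The bound on $\kb$ in Proposition~\ref{prop:dd} is part of Theorem 4 of \citet{das}. The rest of that proposition uses the classical maximum-norm estimate for the Jacobi iteration.

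\begin{proof}[Proof of Proposition~\ref{prop:dd}]
The matrix $\T$ is similar to $\D^{-1/2}\Q\D^{-1/2}$, has trace $d$, and satisfies $\|\T-\bm{I}\|_\infty\le\nu$. Hence $1-\nu\le\mu_1\le1\le\mu_2\le1+\nu$, which bounds $\kb$.

In the proof of Theorem~\ref{thm:main}, the bound $\eta_k^{(i)}\le1/\mu_2\le1$ holds for any value of $G$, and the rest needs only $\|\gh_k\|_\infty\le G$. Let $\bm{z}_k=\x_k-\x_*$ and $\bm{H}_k=\mathrm{diag}(\eta_k^{(1)},\dots,\eta_k^{(d)})$. By \eqref{eq:eta}, $\bm{z}_{k+1}=(\bm{I}-\bm{H}_k\T)\bm{z}_k$. Row $i$ of this matrix has absolute sum at most $1-\eta_k^{(i)}+\nu\eta_k^{(i)}\le1$. Therefore
\[
\|\gh_k\|_\infty\le(1+\nu)\|\bm{z}_k\|_\infty\le(1+\nu)\|\bm{z}_0\|_\infty\le\frac{1+\nu}{1-\nu}\|\gh_0\|_\infty\le3B\,\frac{1+\nu}{1-\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
We always have $\|\gh_0\|_\infty\le3b\|\T\|_\infty$. Since $\T$ has unit diagonal, $\widehat g_0^{(i)}$ equals $x_0^{(i)}$ plus a random variable independent of $x_0^{(i)}$. Hence $\mathbb{P}(|\widehat g_0^{(i)}|<\tau)\le\tau/(2b)$, and a union bound over $i$ proves the first claim.

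If $\Q$ is diagonal, then $\T=\bm{I}$, $\kb=1$ and $\kd=\kappa$, and the coordinates of $\gh_0$ are independent. For $\tau=2bs/(d+s)$, condition \eqref{eq:event} then has probability at least $(1-\tau/(2b))^d=(1+s/d)^{-d}\ge p$. Moreover $3B/\tau=\frac32(d/s+1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pl}}\label{app:pl}
\begin{proof}
Integrating the smoothness condition along a segment gives
\begin{equation}\label{eq:smooth}
f(\x_k+\bm{u})\le f(\x_k)+\g_k^\top\bm{u}+\frac12\sum_{i=1}^dL_i(u^{(i)})^2\qquad\text{for all }\bm{u}\in\mathbb{R}^d.
\end{equation}
Taking $u^{(i)}=-g_k^{(i)}/L_i$ in one coordinate and zero in the others shows that $(g_k^{(i)})^2\le2L_i\Delta_k$.

Write \eqref{eq:adam} as $x_{k+1}^{(i)}=x_k^{(i)}-\gamma_k^{(i)}g_k^{(i)}$. The last bound, Assumption~\ref{as:pl} and the choice of $\phi$ give
\[
2L_i\Delta_0/S\le\max\big((g_0^{(i)})^2,\phi^2\big)\le2L_i\Delta_0 .
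\]
The left inequality implies $\gamma_k^{(i)}\le1/\sqrt{L_iL_{\max}}\le1/L_i$. So by \eqref{eq:smooth},
\begin{equation}\label{eq:pldescent}
\Delta_{k+1}\le\Delta_k-\frac12\sum_{i=1}^d\gamma_k^{(i)}(g_k^{(i)})^2 .
\end{equation}
In particular $\Delta_k\le\Delta_0$ for all $k$, so $v_k^{(i)}\le2L_i\Delta_0\delta^2$. Therefore
\[
\gamma_k^{(i)}\ge\frac{\alpha}{\delta\sqrt{4L_i\Delta_0}}=\frac1{\sqrt{SL_{\max}}\sqrt{2L_i}}.
\]
Substituting this into \eqref{eq:pldescent} and applying the second inequality of Assumption~\ref{as:pl} proves the claim.
\end{proof}

\end{document}
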